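\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}

\title{An inversion formula for hypergeometric functions with two matrix
arguments and the exact distribution of every ordered eigenvalue of a
singular beta-Wishart matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shimizu and Hashiguchi expressed the distribution of the largest eigenvalue
of a singular beta-Wishart matrix, for $\beta=1,2,4$, as a series of Jack
polynomials. This paper gives the distribution of every ordered eigenvalue of
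a central beta-Wishart matrix, singular or not, for every $\beta>0$ and every
positive definite covariance matrix. For sample size $n$, the probability that
exactly $k$ eigenvalues exceed a given level is an $n$-fold contour integral
of an elementary function, in which $k$ variables pass to the left of the
origin. In the singular case it reduces to a $k$-fold integral of a ${}_1F_1$
series, and $k=0$ gives the earlier theorem. For singular real, complex and
quaternion matrices, the contour formula extends to Kronecker product
covariances. For independent columns we also derive an explicit linear
differential system for these probabilities. It yields a positive series for
the largest eigenvalue, free of Jack polynomials, with a bound on the relative
truncation error.
\end{abstract}

\section{Introduction}\label{sec:1}

The joint density of the eigenvalues of an $m\times m$ Wishart matrix with $n$
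degrees of freedom and covariance matrix $\Sigma$ contains a hypergeometric
function with two matrix arguments; see James~\cite{James}.
Sugiyama~\cite{Sugiyama} integrated this series term by term to find the
distribution of the largest eigenvalue. Forrester~\cite{F13} and Dubbs et
al.~\cite{DEKV} constructed non-singular beta-Wishart matrices for all
$\beta>0$, and Edelman and Koev~\cite{EK} studied their extreme eigenvalues.
For the singular case $m>n$, Shimizu and Hashiguchi~\cite{SH} introduced
heterogeneous hypergeometric functions. Their main result
\cite[Theorem~8]{SH} expresses the distribution of the largest eigenvalue by
such a function for $\beta=1,2,4$. The method was later applied to
$F$-matrices~\cite{SH2} and to elliptical populations~\cite{SSH}.

Two other descriptions of the largest eigenvalue are relevant here. For
$\beta=1,2,4$, Wirtz et al.~\cite[Eq.~(16)]{WKG} used the Ingham--Siegel
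integral to write its distribution function as an $n$-fold integral of an
elementary function. For real non-singular matrices, Hashiguchi et
al.~\cite{HNTT} computed it by the holonomic gradient method. Their system has
$2^m$ components and is singular where eigenvalues of $\Sigma$ coincide.
Noro~\cite{Noro} derived separate systems for that situation.

Less is known about the intermediate eigenvalues. For $\beta=2$ the joint
density is a product of determinants, which leads to all marginal
distributions; see Chiani and Zanella~\cite{CZ}. For $\Sigma=I_m$, recurrences
going back to Davis~\cite{Davis} were developed by Forrester and
Kumar~\cite{FK}. For real matrices with general $\Sigma$, Recher et
al.~\cite{RKG} found the density of an unordered eigenvalue. We know of no
formula for the $k$th largest eigenvalue with general $\beta$ and $\Sigma$,
apart from the integral of the joint density itself. Term by term integration
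depends on a beta integral over $[0,x]^n$, and this is not available when
eigenvalues lie on both sides of $x$.

In this paper, we obtain such a formula in the central case, for all
$\beta>0$, $\Sigma>0$, $m$, $n$ and $k$. In Section~\ref{sec:2}, we recall the
required facts on Jack polynomials and Dunkl operators and compute the
${}_0F_0$ transform of the eigenvalues. In Section~\ref{sec:3}, we prove an
inversion formula which recovers the number of negative coordinates of a
random vector from this transform, under an exponential moment condition. In
Section~\ref{sec:4}, we derive the main result, Theorem~\ref{th:main}. The
integral of Wirtz et al.\ is its case $k=0$, $\beta=1,2,4$. For $m\ge n$ we
convert it into a hypergeometric form that contains \cite[Theorem~8]{SH}, and
for $m\ge n$ and $\beta=1,2,4$ we allow correlated columns. In
Section~\ref{sec:5}, we return to independent columns and derive a
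differential system with $\sum_{q\le n}\binom mq$ components. It is the same
for all $k$ and remains regular when eigenvalues of $\Sigma$ coincide. The
possible use of differential equations in the singular case was raised in the
conclusion of~\cite{SH}.

\section{Heterogeneous hypergeometric functions and the beta-Wishart matrix}
\label{sec:2}

Throughout, $\beta>0$ and $\theta=\beta/2$. A diagonal matrix is identified
with the vector of its entries, $\one=\one_r$ is the vector of $r$ ones, and
powers of a vector are taken componentwise. Complex powers have their
principal values. For a vector $z$ of length $r$ we write
\[
\tr z=\sum_j z_j,\qquad D(z)=\prod_j z_j,\qquad
\Delta(z)=\prod_{j<l}|z_j-z_l|^{\beta},
\]
and $D(z)^\mu$ means $\prod_j z_j^\mu$. For a partition $\kappa$ we put
$(b)_\kappa=\prod_j(b-(j-1)\theta)_{\kappa_j}$. We also put
\[
\Gamma_r(b)=\prod_{j=1}^r\Gamma(b-(j-1)\theta),\qquad
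d_r(b)=\Gamma_r(b)\prod_{j=1}^r\frac{\Gamma(1+j\theta)}{\Gamma(1+\theta)},
\qquad \nu_r=(r-1)\theta+1 .
\]

Let $C_\kappa$ be the Jack polynomial of parameter $1/\theta$, normalized by
$\sum_{|\kappa|=d}C_\kappa(z)=(\tr z)^d$. It has non-negative coefficients, is
unchanged when zeros are appended to $z$, and vanishes if $\kappa$ is longer
than $z$. For a sequence $p=(p_1,p_2,\dots)$, let $C_\kappa[p]$ be the value
of the Jack symmetric function when the $q$th power sum is replaced by $p_q$.
The number $g_\kappa=(r\theta)_\kappa/\{|\kappa|!\,C_\kappa(\one_r)\}$ is the
same for all $r$ not smaller than the length of $\kappa$. The Cauchy identity
states that, degree by degree,
\begin{equation}\label{eq:cauchy}
\sum_\kappa g_\kappa C_\kappa[p]\,C_\kappa(z)
=\exp\Bigl(\theta\sum_{q\ge1}\frac{p_q\tr z^q}{q}\Bigr).
\end{equation}
For $p_q=\tr y^q$, the right side is $\prod_{i,j}(1-y_iz_j)^{-\theta}$. See
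Stanley~\cite{Stanley} and Macdonald~\cite[Section~VI.10]{Macdonald}.

For $y\in\C^m$, $z\in\C^r$ and $m\ge r$, the heterogeneous function
of~\cite{SH} is
\[
{}_0F_0^{(m,r)}(y,z)=\sum_\kappa
\frac{C_\kappa(y)C_\kappa(z)}{|\kappa|!\,C_\kappa(\one_m)},
\]
where $\kappa$ has length at most $r$. We write $B_r={}_0F_0^{(r,r)}$, so that
${}_0F_0^{(m,r)}(y,z)=B_m(y,(z,0))$. For $\mu>(r-1)\theta$ and $\re z_j>0$ we
have
\begin{align}
\int_{\R_+^r}B_r(-\ell,z)C_\kappa(\ell)D(\ell)^{\mu-\nu_r}\Delta(\ell)\,d\ell
&=d_r(\mu)(\mu)_\kappa\,C_\kappa(z^{-1})D(z)^{-\mu},\label{eq:laplace}\\
\int_{[0,1]^r}C_\kappa(\ell)D(\ell)^{\mu-\nu_r}\Delta(\ell)\,d\ell
&=d_r(\mu)(\mu)_\kappa\,
\frac{C_\kappa(\one_r)\Gamma_r(\nu_r)}{(\mu+\nu_r)_\kappa\Gamma_r(\mu+\nu_r)}.
\label{eq:kadell}
\end{align}
The first identity was conjectured by Macdonald; see Baker and
Forrester~\cite{BF} and Brennecken and R\"osler~\cite[Theorem~3.5]{BR}. The
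second is a case of the integral of Kadell~\cite{Kadell}.

The Dunkl operators in $n$ variables are
\[
T_j=\frac{\partial}{\partial y_j}+\theta\sum_{l\ne j}\frac{1-s_{jl}}{y_j-y_l},
\]
where $s_{jl}$ exchanges $y_j$ and $y_l$. We use the following results of
Dunkl~\cite{Dunkl}, de~Jeu~\cite{deJeu} and R\"osler~\cite{R99}; see
also~\cite{BR}.
\begin{itemize}
\item[(D1)] The $T_j$ commute, lower degrees by one, and are permuted by
permutations of the variables. They obey the product rule when one factor is
symmetric. If $P$ is a homogeneous polynomial of degree $d$ and $T^\alpha P=0$
for all multi-indices with $|\alpha|=d$, then $P=0$.

\item[(D2)] There is an entire function $E(y,z)=E(z,y)$ with $E(0,z)=1$ and
$T_j^yE=z_jE$. For scalars $s$ and permutations $\sigma$,
\[
E(sy,z)=E(y,sz),\quad E(\sigma y,\sigma z)=E(y,z),\quad
E(y+s\one,z)=e^{s\tr z}E(y,z).
\]
Moreover $B_n(y,z)=\frac1{n!}\sum_\sigma E(y,\sigma z)$.

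\item[(D3)] For all complex $y,z$ we have
$|E(y,z)|\le\sqrt{n!}\,e^{\|y\|\|z\|}$. For real $y$ we have $E(y,\re z)>0$
and
\[
|E(y,z)|\le E(y,\re z)\le\max_\sigma e^{\langle\sigma y,\re z\rangle}.
\]

\item[(D4)] For a constant $c_n>0$,
\[
\int_{\R^n}E(y,\xi)e^{-\tr\xi^2/2}\Delta(\xi)\,d\xi=c_ne^{\tr y^2/2}.
\]
\end{itemize}

Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the eigenvalues of $\Sigma$, and put
$a_i=\theta/\lambda_i$, so that $a_1\le\dots\le a_m$. Let $n_0=\min(m,n)$ and
$m_0=\max(m,n)$. We write $W\sim\mathcal W_m^\beta(n,\Sigma)$ when the $n_0$
non-zero eigenvalues of $W$, in random order, have the density
\begin{equation}\label{eq:density}
f(\ell)=\frac{D(a)^{n\theta}}{d_{n_0}(m_0\theta)}\,
D(\ell)^{\theta(m_0-n_0+1)-1}\Delta(\ell)\,{}_0F_0^{(m,n_0)}(-a,\ell),
\qquad \ell\in\R_+^{n_0}.
\end{equation}
For $\beta=1,2,4$ this is the eigenvalue density of $XX^*$, where $X$ is an
$m\times n$ real, complex or quaternion matrix with density proportional to
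$\exp(-\theta\tr X^*\Sigma^{-1}X)$. The singular case is
\cite[Theorem~6]{SH}. For other $\beta$ we take \eqref{eq:density} as the
definition. When $m\le n$ it is, up to scale, the ensemble of
\cite{F13,DEKV}. If $m<n$, we append zeros so that $\ell$ always has $n$
coordinates.

\begin{lemma}\label{lem:transform}
The function $f$ is a probability density. If $z\in\C^n$ and $\re z_j>-a_1$
for all $j$, then
\begin{equation}\label{eq:transform}
\E\,B_n(-\ell,z)=\prod_{j=1}^n\prod_{i=1}^m(1+z_j/a_i)^{-\theta}.
\end{equation}
\end{lemma}

\begin{proof}
By (D3), $f\ge0$. We first take $-a_1<z_j\le0$, so that all series below have
non-negative terms.

Suppose that $m\ge n$, and fix $b>a_m$. By (D2),
\[
B_n(-\ell,z)\,{}_0F_0^{(m,n)}(-a,\ell)
=B_n(-\ell,z+b\one)\,{}_0F_0^{(m,n)}(b\one-a,\ell).
\]
We expand the last factor and apply \eqref{eq:laplace} with $\mu=m\theta$.
This gives
\[
\int B_n(-\ell,z)f(\ell)\,d\ell
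=D(a)^{n\theta}D(z+b\one)^{-m\theta}
\sum_\kappa g_\kappa C_\kappa(b\one-a)C_\kappa((z+b\one)^{-1}).
\]
Since $0<(b-a_i)/(z_j+b)<1$, the identity \eqref{eq:cauchy} turns this into
the right side of \eqref{eq:transform}.

If $m<n$, then \eqref{eq:laplace} with $\mu=n\theta$ gives
$\int C_\kappa f=(n\theta)_\kappa C_\kappa(a^{-1})$. Expanding $B_n$, we obtain
$\sum_\kappa g_\kappa C_\kappa(-z)C_\kappa(a^{-1})$, with the same conclusion.

The choice $z=0$ shows that $\int f=1$. The choice $z=-c\one$ shows that
$\E e^{c\tr\ell}<\infty$ for $0<c<a_1$. By (D3),
$|B_n(-\ell,z)|\le e^{c\tr\ell}$ when all $\re z_j\ge-c$. Hence both sides of
\eqref{eq:transform} are holomorphic for $\re z_j>-a_1$, and they agree there.
\end{proof}

\section{An inversion formula for the number of negative coordinates}
\label{sec:3}

For $c_+,c_->0$ and $0\le\delta\le1/2$, consider the paths
\[
L_+=\{c_+-\delta|u|+\ii u: u\in\R\},\qquad
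L_-=\{-c_--\delta|u|+\ii u: u\in\R\}.
\]
We orient $L_+$ upward and $L_-$ \emph{downward}. The function
$\re z+\delta|\im z|$ is positively homogeneous and equals $\pm c_\pm$ on
$L_\pm$. Therefore each ray from the origin meets $L_+\cup L_-$ at most once.
Let $\cC_k$ be the part of $(L_+\cup L_-)^n$ on which exactly $k$ coordinates
belong to $L_-$. An integral over $\cC_k$ is thus a sum of $\binom nk$ iterated
contour integrals. We define
\begin{gather*}
K(z,w)=\Bigl(2-\frac zw-\frac wz\Bigr)^{\theta},\qquad
Z_n=\frac{\Gamma(1+n\theta)}{\Gamma(1+\theta)^n},\\
\omega_n=\frac1{Z_n}\prod_{j<l}K(z_j,z_l)\prod_{j=1}^n\frac{dz_j}{2\pi\ii z_j}.
\end{gather*}
The number $2-\rho-\rho^{-1}$ lies in $(-\infty,0]$ exactly when $\rho>0$.
Hence $K$ is holomorphic wherever $z$ and $w$ lie on different rays, and there
\begin{equation}\label{eq:K}
|K(z,w)|=\frac{|z-w|^{2\theta}}{|zw|^\theta},\qquad
z\frac{\partial K}{\partial z}=\theta\,\frac{z+w}{z-w}\,K .
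\end{equation}
In particular, $K$ is continuous on the paths, vanishes at $z=w$, and is
$O(|zw|^\theta)$. The complex measure $\omega_n$ on $\cC_k$ is invariant under
permutations, and the expression for $\omega_n$ is invariant under
$z\mapsto sz$ for real $s\ne0$. If all variables run over a circle centred at
$0$, then $\omega_n$ is the circular beta ensemble. It has total mass one by
Dyson's integral \cite[Chapter~4]{Fbook}.

We call $F$ \emph{admissible} on a family of contours if it is holomorphic
near each of them, and if $F$ and its first derivatives are uniformly
$O(e^{-\eta\|z\|})$ on them for some $\eta>0$.

\begin{lemma}\label{lem:contour}
\textup{(i)} If $(c_+,c_-,\delta)$ moves along a segment and $F$ is admissible
on the resulting contours, then $\int_{\cC_k}F\omega_n$ does not change.

\textup{(ii)} If $F$ is admissible on $\cC_k$, then for each $j$,
\begin{equation}\label{eq:parts}
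\int_{\cC_k}\Bigl(z_j\frac{\partial F}{\partial z_j}
+\theta\sum_{l\ne j}\frac{z_j+z_l}{z_j-z_l}F\Bigr)\omega_n=0 .
\end{equation}

\textup{(iii)} Let $c_\pm=1$ and $\delta=0$. If $F$ is entire and is
$O(e^{-\eta\|z\|})$ on $\{\max_j|\re z_j|\le1\}$, then
$\sum_{k=0}^n\int_{\cC_k}F\omega_n=F(0)$.
\end{lemma}

\begin{proof}
(i) Write $z_j=\gamma_j(\tau,u_j)$, where $\tau$ is the parameter of the
deformation, and put $H=F\prod_{j<l}K(z_j,z_l)/D(z)$. Away from corners and
coinciding points, the chain rule gives
\[
\frac{\partial}{\partial\tau}\Bigl(H\prod_l\frac{\partial\gamma_l}{\partial u_l}\Bigr)
=\sum_j\frac{\partial}{\partial u_j}
\Bigl(H\frac{\partial\gamma_j}{\partial\tau}
\prod_{l\ne j}\frac{\partial\gamma_l}{\partial u_l}\Bigr).
\]
The $j$th bracket on the right is continuous in $u_j$. By \eqref{eq:K}, its
derivative has at worst singularities $|u_j-u_l|^{2\theta-1}$, which are
integrable uniformly in $\tau$. The bracket is therefore absolutely continuous
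in $u_j$, and it vanishes at infinity. Integration over $u$ and $\tau$ proves
(i).

(ii) For the same reason, the integral of
$\partial(F\prod K)/\partial z_j$ with respect to $dz_j$ is zero. By
\eqref{eq:K}, this is \eqref{eq:parts}.

(iii) Let all variables run counterclockwise over the boundary of the
rectangle with vertices $\pm1\pm\ii R$. Write this curve as
$\rho(\phi)e^{\ii\phi}$ and deform it through
$\{(1-\tau)\rho(\phi)+\tau\varepsilon\}e^{\ii\phi}$ into the circle of radius
$\varepsilon$. Each of these curves meets each ray once. The argument for (i),
with periodicity in place of decay, shows that the integral of $F\omega_n$ is
unchanged. Letting $\varepsilon\to0$ shows that it equals $F(0)$. As
$R\to\infty$, the terms with a variable on a horizontal side tend to zero. The
other terms tend to $\sum_k\int_{\cC_k}F\omega_n$.
\end{proof}

Let $\Omega_k$ be the set of points of $\R^n$ with $k$ negative and $n-k$
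positive coordinates. We put
\[
G(y,\xi)=c_n^{-1}e^{-(\tr y^2+\tr\xi^2)/2}E(y,\xi),\qquad
v_k(y)=\int_{\Omega_k}G(y,\xi)\Delta(\xi)\,d\xi .
\]
By (D2)--(D4), the functions $v_k$ are symmetric and entire, are non-negative
on $\R^n$, and have sum one. Suppose that $y\in\Omega_j$ and $k\ne j$. Every
point of $\Omega_k$ is at distance at least $e_y=\min_i|y_i|$ from every
$\sigma y$. Also $G(y,\xi)\le c_n^{-1}\max_\sigma e^{-\|\xi-\sigma y\|^2/2}$
by (D3). Thus $v_k(y)\le C(1+\|y\|)^{\theta n(n-1)}\exp(-e_y^2/4)$, and
\begin{equation}\label{eq:vlimit}
\lim_{R\to\infty}v_k(Ry)=
\begin{cases}1,&k=j,\\0,&k\ne j,\end{cases}\qquad y\in\Omega_j .
\end{equation}
In particular, $v_0,\dots,v_n$ are linearly independent. The next lemma is the
key step.

\begin{lemma}\label{lem:key}
For $\delta=0$, any $c_\pm>0$ and $0\le k\le n$, we have
\begin{equation}\label{eq:key}
\int_{\cC_k}B_n(y,z)\,e^{\tr z^2/2}\,\omega_n=v_k(y).
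\end{equation}
\end{lemma}

\begin{proof}
Denote the left side by $u_k(y)$. By (D3) and Cauchy's estimates, the integrand
is admissible, locally uniformly in $y\in\C^n$. So $u_k$ is symmetric and
entire, and it does not depend on $c_\pm$. By permutation invariance, we may
replace $B_n$ by $E$ in its definition.

\emph{Step 1.} We show that both $u_k$ and $v_k$ satisfy
\begin{equation}\label{eq:system}
(T_j^2+y_jT_j)u=0,\qquad j=1,\dots,n .
\end{equation}
For $F=E(y,z)e^{\tr z^2/2}$ we have
\[
\{(T_j^y)^2+y_jT_j^y\}F=(z_j^2+y_jz_j)F=z_jT_j^zF .
\]
Exchanging $z_j$ and $z_l$ in the reflected term gives
\[
\int_{\cC_k}z_j\frac{F-s_{jl}F}{z_j-z_l}\,\omega_n
=\int_{\cC_k}\frac{z_j+z_l}{z_j-z_l}F\,\omega_n ,
\]
where each term is integrable by \eqref{eq:K}. Hence
$\int_{\cC_k}z_jT_j^zF\,\omega_n=0$ by \eqref{eq:parts}. This is
\eqref{eq:system} for $u_k$.

Next, $T_j^yG=(\xi_j-y_j)G=-T_j^\xi G$. Operators in $y$ commute with
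operators in $\xi$, so
\[
(T_j^y+y_j)T_j^yG=-T_j^\xi(T_j^y+y_j)G=-T_j^\xi(\xi_jG).
\]
The set $\Omega_k$ is permutation invariant, and the same exchange of
variables gives
\[
\int_{\Omega_k}T_j^\xi(\xi_jG)\,\Delta\,d\xi
=\int_{\Omega_k}\frac{\partial}{\partial\xi_j}(\xi_jG\Delta)\,d\xi .
\]
This is zero, because $\Omega_k$ is a union of orthants and $\xi_jG\Delta$
vanishes at $\xi_j=0$ and at infinity. Thus $v_k$ satisfies \eqref{eq:system}.

\emph{Step 2.} The symmetric entire solutions of \eqref{eq:system} form a
space of dimension at most $n+1$. To see this, let $u$ be such a solution with
$(T_1\cdots T_qu)(0)=0$ for $q=0,\dots,n$. We show by induction on $d$ that its
homogeneous part $u^{[d]}$ of degree $d$ vanishes. Let $|\alpha|=d$. If all
$\alpha_j\le1$, then $T^\alpha u^{[d]}=(T^\alpha u)(0)=0$ by symmetry.
Otherwise $T^\alpha=T^{\alpha'}T_j^2$ for some $j$, and \eqref{eq:system} gives
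\[
T^\alpha u^{[d]}=-T^{\alpha'}(y_jT_ju^{[d-2]})=0 .
\]
Hence $u^{[d]}=0$ by (D1).

It follows that $v_0,\dots,v_n$ is a basis of this space, and
$u_k=\sum_jb_{kj}v_j$ for some constants $b_{kj}$. By \eqref{eq:vlimit},
$b_{kj}=\lim_{R\to\infty}u_k(Ry)$ for \emph{any} $y\in\Omega_j$.

\emph{Step 3.} Let $j>k$. Choose $y$ with $j$ coordinates equal to $-1$ and
the others equal to $1/(2n)$. Any $n-k$ of its coordinates include a $-1$, so
their sum is at most $-1/2$. For large $R$, take $c_+=R/(2n)$ and $c_-=1/R$.
On $\cC_k$ we then have, for every $\sigma$,
\[
\langle R\sigma y,\re z\rangle\le-\frac{R^2}{4n}+n,\qquad
\frac12\re\tr z^2\le\frac{R^2}{8n}+n-\frac12\|\im z\|^2 .
\]
The density of $\omega_n$ is bounded by a polynomial in $R$ and $\|\im z\|$,
because $|z_l|\ge1/R$. By (D3), $|u_k(Ry)|\le CR^Ce^{-R^2/(8n)}$. Hence
$b_{kj}=0$. The substitution $z\mapsto-z$ gives $u_k(-y)=u_{n-k}(y)$, so
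$b_{kj}=0$ for $j<k$ as well.

Finally, Lemma~\ref{lem:contour}(iii) gives
$\sum_kb_{kk}v_k=\sum_ku_k=1=\sum_kv_k$. By linear independence, every
$b_{kk}$ equals one.
\end{proof}

\begin{theorem}\label{th:inversion}
Let $Y$ be a random vector in $\R^n$ with $\Pr(Y_j=0)=0$ for all $j$. Let
$c>0$, and let $\rho$ have $k$ coordinates $-c$ and $n-k$ coordinates $c$. If
$\E B_n(Y,\rho)<\infty$, then, with $c_\pm=c$ and $\delta=0$,
\[
\Pr(Y\in\Omega_k)=\lim_{\varepsilon\downarrow0}
\int_{\cC_k}\E\{B_n(Y,z)\}\,e^{\varepsilon\tr z^2/2}\,\omega_n .
\]
\end{theorem}

\begin{proof}
Rescaling $z$ in Lemma~\ref{lem:key} gives
\[
v_k(Y/\sqrt\varepsilon)=\int_{\cC_k}B_n(Y,z)e^{\varepsilon\tr z^2/2}\omega_n .
\]
On $\cC_k$ we have $|B_n(Y,z)|\le B_n(Y,\rho)$, so we may take expectations
under the integral sign. By \eqref{eq:vlimit} and bounded convergence, the
expectation of the left side tends to $\Pr(Y\in\Omega_k)$.
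\end{proof}

For $n=1$ this is a form of the inversion formula of Gil-Pelaez~\cite{GP}. The
case $k=0$ is close to the inversion of the Dunkl--Laplace transform by
R\"osler~\cite{R20}. For $\beta=1,2,4$, Fourier transforms of the sets of
Hermitian matrices with a given signature also occur in the functional
equations of Satake and Faraut~\cite{SF}.

\section{Exact distribution of every ordered eigenvalue of a beta-Wishart
matrix}\label{sec:4}

Let $\ell_1>\dots>\ell_{n_0}$ now denote the ordered non-zero eigenvalues. For
$x>0$, let $P_k(x)$ be the probability that exactly $k$ of them exceed $x$,
and put
\[
h_x(z)=e^{xz}\prod_{i=1}^m\Bigl(1+\frac{z}{a_i}\Bigr)^{-\theta}
=e^{xz}\prod_{i=1}^m\Bigl(1+\frac{2\lambda_iz}{\beta}\Bigr)^{-\beta/2}.
\]

\begin{theorem}\label{th:main}
Let $W\sim\mathcal W_m^\beta(n,\Sigma)$, where $\beta>0$, $m,n\ge1$ and
$\Sigma>0$. Let $c_+>0$, $0<c_-<a_1$ and $0<\delta\le1/2$. If $m\ge n$, then
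$\delta=0$ is also allowed. For $x>0$ and $0\le k\le n$,
\begin{equation}\label{eq:main}
P_k(x)=\binom nk\frac{\Gamma(1+\beta/2)^n}{\Gamma(1+n\beta/2)}
\int_{L_+^{n-k}\times L_-^k}\;
\prod_{j<l}\Bigl(2-\frac{z_j}{z_l}-\frac{z_l}{z_j}\Bigr)^{\beta/2}
\prod_{j=1}^nh_x(z_j)\frac{dz_j}{2\pi\ii z_j},
\end{equation}
and the integral converges absolutely. The distribution function of the $k$th
largest eigenvalue is
\[
\Pr(\ell_k<x)=P_0(x)+\dots+P_{k-1}(x),\qquad 1\le k\le n_0 .
\]
\end{theorem}

\begin{proof}
Let $Y=x\one-\ell$. Then $P_k(x)=\Pr(Y\in\Omega_k)$, and no coordinate of $Y$
has an atom at zero. By (D2) and Lemma~\ref{lem:transform},
$\E B_n(Y,z)=\prod_jh_x(z_j)$ for $\re z_j>-a_1$.
Theorem~\ref{th:inversion} with $c=c_-$ gives
\begin{equation}\label{eq:eps}
P_k(x)=\lim_{\varepsilon\downarrow0}
\int_{\cC_k}\prod_jh_x(z_j)e^{\varepsilon z_j^2/2}\,\omega_n
\end{equation}
on the lines $\re z=\pm c_-$.

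All the paths in the statement avoid the cut $(-\infty,-a_1]$ of $h_x$. On
them $h_x(z)$ and $h_x'(z)$ are $O(e^{x\re z}|z|^{-m\theta})$, and
$\re z^2\le C-(\im z)^2/2$. For fixed $\varepsilon$,
Lemma~\ref{lem:contour}(i) therefore moves \eqref{eq:eps} to any of these
paths.

We now let $\varepsilon\to0$ by dominated convergence. If $\delta>0$, the
factor $e^{x\re z}$ decays exponentially. If $\delta=0$, the integrand is
$O(\prod_j|z_j|^{\theta(n-1-m)-1})$ by \eqref{eq:K}, and this is integrable for
$m\ge n$. The $\binom nk$ parts of $\cC_k$ contribute equally, which proves
\eqref{eq:main}. Finally, up to a null set, $\ell_k<x$ means that fewer than
$k$ eigenvalues exceed $x$.
\end{proof}

The integrand in \eqref{eq:main} contains no series, and the dimension $m$
enters only through the product $h_x$. For $m\ge n$, the case $k=n$ gives
$\Pr(\ell_n>x)$ for the smallest non-zero eigenvalue, with no integrality
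condition on $\theta(m-n+1)$.

When $m\ge n$, the variables on $L_+$ can be integrated out by means of the
following lemma.

\begin{lemma}\label{lem:term}
Let $\delta=0$, $x>0$ and $\mu>(r-1)\theta$, and let $\kappa$ have length at
most $r$. Then
\[
\int_{L_+^r}e^{x\tr s}D(s)^{-\mu}C_\kappa(s^{-1})\,\omega_r
=x^{r\mu+|\kappa|}\,
\frac{C_\kappa(\one_r)\Gamma_r(\nu_r)}{(\mu+\nu_r)_\kappa\Gamma_r(\mu+\nu_r)} .
\]
\end{lemma}

\begin{proof}
For $\eta>0$, let $\xi\in\R_+^r$ have density proportional to
$e^{-\eta\tr\xi}C_\kappa(\xi)D(\xi)^{\mu-\nu_r}\Delta(\xi)$. We apply
Theorem~\ref{th:inversion} to $Y=x\one-\xi$ with $k=0$. Its moment condition
holds for every $c>0$. By \eqref{eq:laplace},
\begin{multline*}
\int_{[0,x]^r}e^{-\eta\tr\xi}C_\kappa(\xi)D(\xi)^{\mu-\nu_r}\Delta(\xi)\,d\xi\\
=d_r(\mu)(\mu)_\kappa\int_{L_+^r}e^{x\tr s}D(s+\eta\one)^{-\mu}
C_\kappa((s+\eta\one)^{-1})\,\omega_r .
\end{multline*}
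Here the Gaussian factor has been removed by dominated convergence, since the
integrand is $O(\prod_j|s_j|^{(r-1)\theta-\mu-1})$ uniformly in $\eta$. We let
$\eta\to0$ and use \eqref{eq:kadell}.
\end{proof}

For $0\le k<n\le m$ and $t\in\C^k$, define
\[
r=n-k,\qquad b=(m+n-2k-1)\theta+1,\qquad
p_q(t)=\sum_{i=1}^m(-a_i)^q-2\sum_{l=1}^kt_l^q ,
\]
and
\[
\mathcal F_k(x,t)=\sum_{d=0}^\infty\frac{x^d}{d!}
\sum_{\kappa}\frac{(r\theta)_\kappa}{(b)_\kappa}\,C_\kappa[p(t)],
\]
where $\kappa$ runs over the partitions of $d$ with length at most $r$. This is
the series ${}_1F_1(r\theta;b;\cdot)$ at an argument whose $q$th power sum is
$x^qp_q(t)$.

\begin{theorem}\label{th:hyper}
Let $W\sim\mathcal W_m^\beta(n,\Sigma)$, where $\beta>0$ and $m\ge n$. Let
$\delta=0$ and $0<c_-<a_1$. For $x>0$ and $0\le k<n$,
\begin{multline}\label{eq:hyper}
P_k(x)=\binom nk\frac{Z_rZ_k}{Z_n}\,\frac{\Gamma_r(\nu_r)}{\Gamma_r(b)}\,
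D(a)^{r\theta}x^{\theta(m-k)(n-k)}\\
\times\int_{L_-^k}\mathcal F_k(x,t)\prod_{l=1}^kh_x(t_l)(-t_l)^{-r\theta}\,\omega_k .
\end{multline}
The series converges at every point of $L_-^k$, and the integral converges
absolutely. For $k=0$ the integral is understood as $\mathcal F_0(x)$.
\end{theorem}

\begin{proof}
In \eqref{eq:main}, denote the variables on $L_+$ by $s$ and those on $L_-$ by
$t$. Then
\[
\omega_n=\frac{Z_rZ_k}{Z_n}\prod_{j,l}K(s_j,t_l)\,\omega_r(s)\,\omega_k(t).
\]
For $\re s>0>\re t$ we have
$K(s,t)=s^\theta(-t)^{-\theta}(1-t/s)^{2\theta}$, because both sides are
holomorphic and agree at real points. Put $\mu=(m-k)\theta$, which exceeds
$(r-1)\theta$. For fixed $t$, the integral over $s$ is
\[
D(a)^{r\theta}\prod_l(-t_l)^{-r\theta}
\int_{L_+^r}e^{x\tr s}D(s)^{-\mu}J(s^{-1})\,\omega_r ,
\]
where
\[
J(\zeta)=\prod_{j=1}^r\Bigl\{\prod_{i=1}^m(1+a_i\zeta_j)^{-\theta}
\prod_{l=1}^k(1-t_l\zeta_j)^{2\theta}\Bigr\}.
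\]
This integral does not depend on $c_+$. Indeed, we may insert
$e^{\varepsilon\tr s^2/2}$, apply Lemma~\ref{lem:contour}(i), and let
$\varepsilon\to0$ as before.

We choose $c_+>2\max(a_m,|t_1|,\dots,|t_k|)$. The expansion of $J(s^{-1})$ into
homogeneous parts then converges uniformly on $L_+^r$. By \eqref{eq:cauchy},
its part of degree $d$ is
$\sum_{|\kappa|=d}g_\kappa C_\kappa[p(t)]C_\kappa(s^{-1})$. The measure
$e^{x\tr s}D(s)^{-\mu}\omega_r$ has finite total variation, so we may integrate
degree by degree with Lemma~\ref{lem:term}. Since
$g_\kappa C_\kappa(\one_r)=(r\theta)_\kappa/d!$ and $\mu+\nu_r=b$, we obtain
\eqref{eq:hyper}. The integral over $t$ converges absolutely by Fubini's
theorem.
\end{proof}

Thus the distribution of $\ell_k$ needs at most $k-1$ integrations, whatever
the values of $m\ge n$. For the second largest eigenvalue a single integral is
enough. For the largest eigenvalue we recover \cite[Theorem~8]{SH}, now for
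all $\beta>0$.

\begin{corollary}\label{cor:SH}
For $\beta>0$ and $m\ge n$, with $b=(m+n-1)\theta+1$,
\[
\Pr(\ell_1<x)=\frac{\Gamma_n(\nu_n)(\theta x)^{mn\theta}}
{\Gamma_n(b)|\Sigma|^{n\theta}}
\sum_\kappa\frac{(m\theta)_\kappa}{(b)_\kappa}\,
\frac{C_\kappa(-\theta x\Sigma^{-1})C_\kappa(\one_n)}
{|\kappa|!\,C_\kappa(\one_m)},
\]
where $\kappa$ has length at most $n$. The series is the heterogeneous function
${}_1F_1^{(\beta;m,n)}(m\theta;b;-\theta x\Sigma^{-1},I_n)$.
\end{corollary}

\begin{proof}
Take $k=0$ in Theorem~\ref{th:hyper} and use
$(n\theta)_\kappa=(m\theta)_\kappa C_\kappa(\one_n)/C_\kappa(\one_m)$.
\end{proof}

The inversion formula also applies when the columns are correlated.

\begin{theorem}\label{th:kron}
Let $\beta\in\{1,2,4\}$ and $m\ge n$. Let $X_0$ be the Gaussian matrix
described after \eqref{eq:density}, let $\Theta$ be an $n\times n$ positive
definite matrix, and put $X=X_0\Theta^{1/2}$, so that
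$X\sim\mathcal N_{m,n}^\beta(O,\Sigma\otimes\Theta)$. Let $\delta=0$ and
$0<c_+=c_-<a_1$. For $x>0$ and $0\le k\le n$, the probability that exactly $k$
eigenvalues of $XX^*$ exceed $x$ is
\[
\int_{\cC_k}{}_0F_0^{(n,n)}(x\Theta^{-1},z)
\prod_{j=1}^n\prod_{i=1}^m(1+z_j/a_i)^{-\theta}\,\omega_n ,
\]
where a matrix argument stands for its vector of eigenvalues.
\end{theorem}

\begin{proof}
Put $V=X_0^*X_0$, and let $Y$ be the vector of eigenvalues of
$x\Theta^{-1}-V$. This matrix is congruent to $xI_n-X^*X$. By Sylvester's law
of inertia, the required probability is $\Pr(Y\in\Omega_k)$. Almost surely no
$Y_j$ is zero, because $D(Y)$ is a polynomial in the real coordinates of $X_0$
which does not vanish at $X_0=O$.

For a Hermitian matrix $U$ and real $z$, the function $B_n(U,z)$ is the average
of $\exp\re\tr(H^*UH\operatorname{diag}z)$ over the orthogonal, unitary or
symplectic group \cite[Eq.~(13.146)]{Fbook}. For every fixed $H$, the matrix
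$H^*VH$ has the law of $V$. Hence, for real $z_j>-a_1$,
\[
\E B_n(Y,z)=B_n(x\Theta^{-1},z)\,\E B_n(-V,z),
\]
and the last factor is given by Lemma~\ref{lem:transform}.

We have $\sum_j|Y_j|\le x\tr\Theta^{-1}+\tr V$. By (D3), both sides are
therefore holomorphic for $|\re z_j|<a_1$, and the identity holds there. The
function $B_n(x\Theta^{-1},z)$ is bounded on $\cC_k$. We apply
Theorem~\ref{th:inversion} and remove the Gaussian factor as in the proof of
Theorem~\ref{th:main}.
\end{proof}

\section{Differential equations for the distribution functions}\label{sec:5}

We return to $W\sim\mathcal W_m^\beta(n,\Sigma)$ with arbitrary $\beta$, $m$
and $n$, and we take $\delta=1/2$ and $0<c_-<a_1$. Let $\mathcal S$ be the
family of subsets of $\{1,\dots,m\}$ with at most $n$ elements. For
$S=\{i_1,\dots,i_q\}\in\mathcal S$, put
\[
\psi_i(z)=\frac{z}{z+a_i},\qquad
\psi_S=\prod_{l=1}^q\psi_{i_l}(z_l),\qquad a(S)=\sum_{i\in S}a_i .
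\]
For a fixed $k$ we write
\[
\langle g\rangle=\int_{\cC_k}g\prod_jh_x(z_j)\,\omega_n,\qquad
\Phi_S(x)=\langle\psi_S\rangle .
\]
The value $\langle g\rangle$ is unchanged when the variables of $g$ are
permuted. By Theorem~\ref{th:main}, $\Phi_\emptyset=P_k$.

Let $\mathcal A$ be the diagonal matrix with entries $a(S)$. Let $Q$ be the
generator of the continuous time Markov chain on $\mathcal S$ with the
following moves, for $i\in S$ and $i'\notin S$:
\[
\begin{array}{ll}
S\to S\cup\{i'\}&\text{at rate }\theta(n-|S|),\\
S\to(S\setminus\{i\})\cup\{i'\}&\text{at rate }\theta,\\
S\to S\setminus\{i\}&\text{at rate }\theta(|S|-1).
\end{array}
\]
The proof of the next theorem follows the method of integration by parts that
Aomoto~\cite{Aomoto} used for the Selberg integral.

\begin{theorem}\label{th:ode}
For every $k\in\{0,\dots,n\}$, the vector $\Phi=(\Phi_S)_{S\in\mathcal S}$
satisfies
\begin{equation}\label{eq:ode}
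x\,\Phi'(x)=(mn\theta I+Q-x\mathcal A)\,\Phi(x),\qquad x>0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $|S|=q<n$ and $j>q$. Formula \eqref{eq:parts} with
$F=\psi_S\prod_lh_x(z_l)$ gives
\[
x\langle z_j\psi_S\rangle
=\theta\sum_{i=1}^m\langle\psi_i(z_j)\psi_S\rangle
-\theta\sum_{l\ne j}\Bigl\langle\frac{z_j+z_l}{z_j-z_l}\psi_S\Bigr\rangle .
\]
In the last sum, the terms with $l>q$ vanish by antisymmetry. For $l\le q$ and
$i=i_l$, we symmetrize in $z_j$ and $z_l$ and use
\[
\frac{z_j+z_l}{z_j-z_l}\{\psi_i(z_l)-\psi_i(z_j)\}
=2\psi_i(z_j)\psi_i(z_l)-\psi_i(z_j)-\psi_i(z_l).
\]
The $l$th term is thus $\langle\psi_i(z_j)\psi_S\rangle-\Phi_S$. The terms with
a repeated index $i$ cancel, and we obtain
\begin{equation}\label{eq:R}
x\langle z_j\psi_S\rangle=R_S,\qquad
R_S=\theta\Bigl(q\,\Phi_S+\sum_{i'\notin S}\Phi_{S\cup\{i'\}}\Bigr).
\end{equation}

Now let $|S|=q\le n$. The integrand decays exponentially, locally uniformly in
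$x>0$, so $\Phi_S'=\sum_j\langle z_j\psi_S\rangle$. For $j\le q$ we use
$z\psi_i(z)=z-a_i\psi_i(z)$. With \eqref{eq:R}, this gives
\[
x\Phi_S'=(n-q)R_S+\sum_{i\in S}R_{S\setminus\{i\}}-x\,a(S)\Phi_S ,
\]
where the first term is absent if $q=n$. For $S'\ne S$, the coefficient of
$\Phi_{S'}$ on the right is $Q(S,S')$. The $R$ terms contribute
$\theta q(n-q+1)$ to the coefficient of $\Phi_S$. This equals
$mn\theta+Q(S,S)$, because the total rate out of $S$ is
$\theta\{n(m-q)+q(q-1)\}$.
\end{proof}

For fixed $n$ the system has $O(m^n)$ components. Its coefficients are affine
in $a$, so repeated eigenvalues of $\Sigma$ need no separate treatment. For
$k\ge1$ an initial value has to be taken from the integrals. For $k=0$ the
solution is determined at the origin, as follows.

\begin{corollary}\label{cor:series}
Let $\beta>0$, $m,n\ge1$ and $\Sigma>0$. Put $a^*=\max_{S\in\mathcal S}a(S)$
and
\[
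C_0=\frac{D(a)^{n\theta}\,\Gamma_n(\nu_n)}{\Gamma_n(m\theta+\nu_n)} .
\]
Let $(S_u)_{u\ge0}$ be the chain with generator $Q$ started at $\emptyset$, and
let $U=\int_0^\infty e^{-u}a(S_u)\,du$. Then
\begin{equation}\label{eq:series}
\Pr(\ell_1<x)=C_0x^{mn\theta}\,\E e^{-xU}
=C_0x^{mn\theta}e^{-a^*x}\sum_{d=0}^\infty\phi_d(\emptyset)\,x^d ,
\end{equation}
where the vectors $\phi_d$ are determined by
\[
\phi_0=\one,\qquad (dI-Q)\phi_d=(a^*I-\mathcal A)\phi_{d-1},\quad d\ge1 .
\]
All terms are non-negative. If the series is truncated after degree $M$, the
relative error is at most $e^{-a^*x}\sum_{d>M}(a^*x)^d/d!$.
\end{corollary}

\begin{proof}
Let $k=0$. By Lemma~\ref{lem:contour}(i) we may take $c_+=1/x$. The
substitution $z\mapsto z/x$ then gives
\[
\Phi_S(x)=D(a)^{n\theta}x^{mn\theta}\int_{L_+^n}e^{\tr z}
\prod_{i,j}(z_j+xa_i)^{-\theta}\prod_{l=1}^q\frac{z_l}{z_l+xa_{i_l}}\,\omega_n ,
\]
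where now $c_+=1$. On this path $|z+xa_i|\ge2/3$. By dominated convergence, the
integral tends to $I(m\theta)$ as $x\to0$, where
\[
I(\mu)=\int_{L_+^n}e^{\tr z}D(z)^{-\mu}\,\omega_n .
\]
For $\mu>(n-1)\theta$ the path can be straightened as in the proof of
Theorem~\ref{th:main}, and Lemma~\ref{lem:term} gives
$I(\mu)=\Gamma_n(\nu_n)/\Gamma_n(\mu+\nu_n)$. Both sides are entire in $\mu$,
so this holds for all $\mu$.

Thus $\Psi=C_0^{-1}x^{-mn\theta}\Phi$ satisfies $\Psi(0+)=\one$, and
$x\Psi'=(Q-x\mathcal A)\Psi$ by \eqref{eq:ode}. By Dynkin's formula,
\[
\Psi_{S_u}(xe^{-u})\exp\Bigl(-x\int_0^ue^{-v}a(S_v)\,dv\Bigr)
\]
is a bounded martingale for every initial state $S$. Letting $u\to\infty$, we
obtain $\Psi_S(x)=\E_Se^{-xU}$.

Since $0\le U\le a^*$, the function $e^{a^*x}\Psi_S(x)$ has the non-negative
Taylor coefficients $\phi_d(S)=\E_S(a^*-U)^d/d!$. Substitution in the
differential equation gives the recurrence. The matrix $dI-Q$ is invertible
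because $Q$ is a generator. Finally, put $\Lambda=x(a^*-U)\le a^*x$. The upper
tail of a Poisson distribution increases with its mean, so
\[
\E\sum_{d>M}\frac{\Lambda^d}{d!}
\le(\E e^\Lambda)\,e^{-a^*x}\sum_{d>M}\frac{(a^*x)^d}{d!}.
\]
This is the stated bound.
\end{proof}

\section{Conclusion}

We derived the exact distribution of each ordered eigenvalue of a central
beta-Wishart matrix for every $\beta>0$ and $\Sigma>0$. The number of
eigenvalues above a level corresponds to the number of integration variables
to the left of the origin. For $m\ge n$, integrating out the other variables
gives a hypergeometric formula whose first case is the theorem of Shimizu and
Hashiguchi. For fixed $n$, each term of the series \eqref{eq:series} needs a
number of arithmetic operations polynomial in $m$.

The extension to correlated columns was proved only for $\beta=1,2,4$ and
$m\ge n$. We have not carried out numerical experiments. The integrands in
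\eqref{eq:main} and \eqref{eq:hyper} oscillate, and their stable evaluation for
large $n$ or $k$ remains to be studied.

\section*{Appendix. Two direct evaluations for $n=2$}

We first check Lemma~\ref{lem:key} for $\beta=1$, $k=1$ and $y=0$. For $\mu>0$,
\[
j(\mu)=\int_{L_+}s^{-\mu}e^{s^2/2}\frac{ds}{2\pi\ii}
=\frac{2^{-(\mu+1)/2}}{\Gamma\{(\mu+1)/2\}} .
\]
We have $Z_2=4/\pi$, and $K(s,-t)=(s+t)(st)^{-1/2}$ for $s,t\in L_+$. Hence
\[
u_1(0)=\frac{2}{Z_2}\cdot2\,j(1/2)\,j(3/2)
=\frac{\pi}{4\,\Gamma(3/4)\Gamma(5/4)}=\frac1{\sqrt2}.
\]
In polar coordinates,
$v_1(0)=\frac12\int_{\pi/4}^{3\pi/4}\sin\phi\,d\phi=1/\sqrt2$ as well.

We next check Theorem~\ref{th:main} for $\beta=2$, $m=n=k=2$ and $a_1\ne a_2$.
The residues of $h_x(z)/z$ at $-a_1$ and $-a_2$ are
\[
\frac{a_2e^{-a_1x}}{a_1-a_2}\qquad\text{and}\qquad\frac{a_1e^{-a_2x}}{a_2-a_1}.
\]
Also $Z_2=2$, $K(z,z)=0$ and $K(-a_1,-a_2)=-(a_1-a_2)^2/(a_1a_2)$. Closing both
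paths to the left gives $\Pr(\ell_2>x)=e^{-(a_1+a_2)x}$. This is the known
exponential law of the smallest eigenvalue; see \cite[Section~3.4]{F13}.

\end{document}
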